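# Hölder stability of equilibria beyond the exponent 1/2: sharp dimension bounds

Claude

*Autonomous unpublished manuscript*

**Abstract** Anh and Khanh derived Hölder continuity of solutions of quasiequilibrium problems from a generalized monotonicity assumption of order $\beta$. For variational inequalities with bounded operators in $\mathbb R^n$, $n\ge2$, and for $1<\beta<2$, the largest Hausdorff dimension of a set on which this assumption can hold is shown to be $1+(\beta-1)\min\{n,2(n-1)/\beta\}$. This value is attained with a continuous pseudomonotone operator, although the Hausdorff measure in this dimension always vanishes. The same number is the sharp bound for the set of points at which solutions are $1/\beta$-Hölder calm, uniformly over compact convex constraint sets. For continuous monotone operators the latter bound drops to $1+(n-1)(\beta-1)$, which is sharp too. Consequences are given for quasiequilibrium problems under a convexity assumption and for traffic networks.

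**Keywords** Quasiequilibrium problems · Variational inequalities · Hölder calmness · Pseudomonotonicity · Hausdorff dimension

## 1 Introduction

The solution of a strongly monotone variational inequality depends on the constraint set in a Hölder way with exponent $1/2$ (Yen 1995). Estimates of this type were carried over to equilibrium problems by Ait Mansour and Riahi (2005) and Anh and Khanh (2007), and to quasiequilibrium problems by Anh and Khanh (2008). Later developments include Hu (2011), Peng (2012) and Anh et al. (2014). For a real bifunction $f$, the central assumption of Anh and Khanh (2008) reads

$$h\,d^\beta(x,y)\le d(f(x,y),\mathbb R_+)+d(f(y,x),\mathbb R_+),\qquad x,y\in E,\tag{A2}$$

where $h>0$ and $E$ is the set of feasible states. For variational inequalities it yields the exponent $1/\beta$ with respect to the constraints. So it improves on $1/2$ exactly when $\beta<2$.

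How large can $E$ be in that case? The works above give sufficient conditions for stability, and to our knowledge this question has not been considered. The aim of this paper is to answer it in $\mathbb R^n$. For $1<\beta<2$ put

$$D=1+(\beta-1)\min\Big\{n,\frac{2(n-1)}{\beta}\Big\},\qquad D_0=1+(n-1)(\beta-1),$$

so that $D_0<D<n$. We prove that, for variational inequalities with bounded operators, the largest possible dimension of $E$ is $D$. This limitation is independent of the method used to prove stability, because (A2) is also locally necessary for calmness in the sense of Definition 1.1. The largest dimension of the set of calm points is $D$ for arbitrary operators, still $D$ for continuous pseudomonotone ones, and $D_0$ for continuous monotone ones.

The closest dimension estimate we know is due to Buczolich and Seuret (2017). The points where a convex function of $n$ variables has pointwise Hölder exponent at most $\beta$ form a set of dimension at most $n-2+\beta$. That result concerns irregularity in some direction and relies on convexity. In our problem there is no underlying function, and the operator may be discontinuous. In the plane our extremal sets have dimension $3-2/\beta$, which exceeds their bound $\beta$.

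Several of our tools come from other subjects. Boxes of the shape used in Step 1 below appear in the work of Cohen et al. (2024) on point–line incidences. Step 2 adapts the use of density points in sharp Morse–Sard theorems (Bates 1993; Moreira 2001). The lower bound uses random series and energy integrals, as in Hunt (1998). The monotone case uses Minty's parametrization, in the spirit of Alberti and Ambrosio (1999).

The remainder of this section contains definitions and two elementary propositions. Section 2 gives the main result, and Sect. 3 its applications.

Throughout, $n\ge2$, $m=n-1$ and $b=\beta-1$. We write $|\cdot|$ for the Euclidean norm, $B(x,r)$ for a closed ball, $d_H$ for the Hausdorff distance and $t_+$ for $\max\{t,0\}$. Further, $\mathcal H^s$ is Hausdorff measure, $\dim$ is Hausdorff dimension, and $N(E,r)$ is the least number of balls of radius $r$ covering $E$. The constant $C$ may change from line to line. For a single-valued operator $a$ put

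$$\Delta_a(x,y)=\langle a(x),x-y\rangle_++\langle a(y),y-x\rangle_+ .$$

When $f(x,y)=\langle a(x),y-x\rangle$, the inequality in (A2) becomes

$$h|x-y|^\beta\le\Delta_a(x,y).\tag{1}$$

Recall that $a$ is *monotone* if $\langle a(x)-a(y),x-y\rangle\ge0$ for all $x,y$, and *pseudomonotone* if $\langle a(x),y-x\rangle\ge0$ implies $\langle a(y),y-x\rangle\ge0$.

For a multifunction $a:\mathbb R^n\to2^{\mathbb R^n}$ and a nonempty compact convex set $K$, let $S(K)$ be the solution set of the problem

(VI) Find $x\in K$ such that, for some $x^*\in a(x)$ and all $z\in K$, $\langle x^*,z-x\rangle\ge0$.

**Definition 1.1** (i) A set $E\subseteq\mathbb R^n$ is *$\beta$-admissible* if there are a bounded map $a:E\to\mathbb R^n$ and $h>0$ such that (1) holds for all $x,y\in E$.

(ii) A point $x\in\operatorname{dom}a$ is *$1/\beta$-calm* for the multifunction $a$ if there are $l,r>0$ such that, for all nonempty compact convex $K,K'$,

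$$x\in S(K),\ \ y\in S(K')\cap B(x,r)\ \Longrightarrow\ |x-y|\le l\,d_H(K,K')^{1/\beta}.$$

The set of these points is denoted by $\Sigma_\beta(a)$.

A *direction field* of $a$ is a map $u$ from $\operatorname{dom}a$ to the unit sphere with $a(y)\cap\mathbb R_+u(y)\ne\emptyset$ for all $y$. Every multifunction has one.

**Proposition 1.1** *(i) Let $u$ be a direction field of $a$ and let $x\in\Sigma_\beta(a)$, with constants $l,r$. Then $|x-y|^\beta\le l^\beta\Delta_u(x,y)$ for all $y\in B(x,r)\cap\operatorname{dom}a$.*

*(ii) If $a$ is single-valued and bounded on $B(x,r)$ and (1) holds for all $y\in B(x,r)$, then $x\in\Sigma_\beta(a)$.*

*Proof* (i) Put $\sigma=\langle u(x),x-y\rangle_+$ and $\sigma'=\langle u(y),y-x\rangle_+$. The segments $K=[x,\,y+\sigma u(x)]$ and $K'=[x+\sigma'u(y),\,y]$ satisfy $x\in S(K)$, $y\in S(K')$ and $d_H(K,K')\le\max\{\sigma,\sigma'\}$.

(ii) Let $x\in S(K)$ and $y\in S(K')\cap B(x,r)$. If $z$ is the point of $K$ nearest to $y$, then
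$$\langle a(x),x-y\rangle\le\langle a(x),z-y\rangle\le|a(x)|\,d_H(K,K').$$
The other term of $\Delta_a(x,y)$ is estimated in the same way. □

The exponents outside $(1,2)$ are easily dealt with.

**Proposition 1.2** *A bounded $\beta$-admissible set is finite if $0<\beta<1$, and lies in finitely many Lipschitz curves if $\beta=1$. If $\beta\ge2$, every bounded set is $\beta$-admissible.*

*Proof* Since $\Delta_a(x,y)\le2\sup|a|\,|x-y|$, for $\beta<1$ the distances between distinct points are bounded below. For $\beta=1$, split the set into finitely many parts, on each of which $|a-a_0|\le h/4$ for some vector $a_0$. On such a part $h|x-y|\le4|\langle a_0,x-y\rangle|$, so $x$ is a Lipschitz function of $\langle a_0,x\rangle$. For $\beta\ge2$ take $a(x)=x$. □

## 2 The main result

**Theorem 2.1** *Let $n\ge2$ and $1<\beta<2$.*

*(i) Every bounded $\beta$-admissible set $E\subseteq\mathbb R^n$ satisfies $N(E,r)=o(r^{-D})$ as $r\to0$. In particular, $\mathcal H^D(E)=0$.*

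*(ii) There are a compact set $E$ with $\dim E=D$ and a quasiconvex function $g\in C^1(\mathbb R^n)$ with the following properties. The operator $a=\nabla g$ is pseudomonotone and nowhere zero. For each bounded set $Y$ there is $h>0$ such that (1) holds for all $x\in E$ and $y\in Y$.*

*Proof* Put

$$s=\beta+mb=1+nb,\qquad s'=\frac{s+mb}{\beta}=1+\frac{2mb}{\beta},$$

so that $D=\min\{s,s'\}$. Steps 1–3 prove (i), and Steps 4–6 prove (ii).

*Step 1* We pass to the space of hyperplanes. By (1), $a$ vanishes at no more than one point, which we discard. Splitting $E$ into $n$ parts and permuting coordinates, we may assume that the last coordinate of $a(x)$ always has the largest modulus. Write

$$x=(p,t)\in\mathbb R^m\times\mathbb R,\qquad a(x)=a_n(x)(q,1),\qquad q\in[-1,1]^m.$$

Let $G$ be the closure of the set of the resulting triples $\xi=(p,t,q)$. It is compact. Put $\ell_\xi(v)=t+\langle p,v\rangle$. With $h_0=h/\sup|a|$, (1) and continuity give

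$$h_0|p-p'|^\beta\le|(\ell_\xi-\ell_{\xi'})(q)|+|(\ell_\xi-\ell_{\xi'})(q')|,\qquad\xi,\xi'\in G.\tag{2}$$

For $\varepsilon>0$ consider the slab

$$T(\xi,\varepsilon)=\{(v,w)\in\mathbb R^m\times\mathbb R:\ |v-q|\le\varepsilon^b,\ |w-\ell_\xi(v)|\le\varepsilon^\beta\}.$$

Its volume is $\omega\varepsilon^s$, where $\omega$ depends only on $n$. The centres $(q,\ell_\xi(q))$, $\xi\in G$, form a compact set $\Gamma$.

We claim that there is $L\ge1$ such that, for every $\varepsilon>0$, if $T(\xi,\varepsilon)$ meets $T(\xi',\varepsilon)$ then

$$|p-p'|\le L\varepsilon,\qquad|(\ell_\xi-\ell_{\xi'})(q)|\le L\varepsilon^\beta,\qquad T(\xi',\varepsilon)\subseteq T(\xi,L\varepsilon).\tag{3}$$

Indeed, at a common point $(v,w)$ we have $|(\ell_\xi-\ell_{\xi'})(v)|\le2\varepsilon^\beta$. By (2), the number $z=|p-p'|/\varepsilon$ satisfies $h_0z^\beta\le4+2z$. Hence $z\le L_0$ for a constant $L_0$. Every $v'\in B(q,\varepsilon^b)\cup B(q',\varepsilon^b)$ lies within $2\varepsilon^b$ of $v$, so
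$$|(\ell_\xi-\ell_{\xi'})(v')|\le(2+2L_0)\varepsilon^\beta,\qquad|v'-q|\le3\varepsilon^b.$$
Thus (3) holds with $L=\max\{3+2L_0,3^{1/b}\}$.

*Step 2* We prove that for each $\eta\in(0,1)$ there are $M\ge1$ and $c>0$, independent of $\varepsilon$, with the following property. If $T(\xi,\varepsilon)$ meets $T(\xi',\varepsilon)$ and $|p-p'|\ge\eta\varepsilon$, then

$$\operatorname{vol}\big(T(\xi,M\varepsilon)\setminus\Gamma\big)\ge c\,\varepsilon^s.\tag{4}$$

Put $A=3/\eta$ and $\theta=\eta/(L+3)$. Since $b<1$, we can fix an integer $k$ so large that $\sigma=(2A/k)^{1/b}$ satisfies

$$5ALk\sigma\le\theta^\beta.\tag{5}$$

In particular $\sigma\le\theta<1$. Set $M_0=(2A)^{1/b}$, $M=LM_0$ and $c=4^{-m}\omega\sigma^s$.

Suppose that (4) fails. By (3), both $T(\xi,M_0\varepsilon)$ and $T(\xi',M_0\varepsilon)$ lie in $T(\xi,M\varepsilon)$. So every subset of either of them with volume $c\varepsilon^s$ meets $\Gamma$.

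The affine function $\ell_\xi-\ell_{\xi'}$ has slope at least $\eta\varepsilon$, and has modulus at most $2\varepsilon^\beta$ at some point of $B(q,\varepsilon^b)\cap B(q',\varepsilon^b)$. Hence it vanishes at a point $v^*$ within $A\varepsilon^b$ of both $q$ and $q'$. Put $V=B(q,2A\varepsilon^b)$ and $v_i=q+\frac ik(v^*-q)$, so that $|v_{i+1}-v_i|\le(\sigma\varepsilon)^b/2$.

Starting from $\xi_0=\xi$, we construct $\xi_i=(p_i,t_i,q_i)\in G$, $0\le i\le k$, such that

$$|q_i-v_i|\le\tfrac14(\sigma\varepsilon)^b,\qquad|p_i-p|\le iL\sigma\varepsilon,\qquad\sup_V|\ell_{\xi_i}-\ell_\xi|\le5iAL\sigma\varepsilon^\beta.\tag{6}$$

Given $\xi_i$ with $i<k$, let

$$T_i=\{(v,w):\ |v-v_{i+1}|\le\tfrac14(\sigma\varepsilon)^b,\ |w-\ell_{\xi_i}(v)|\le(\sigma\varepsilon)^\beta\}.$$

This set has volume $c\varepsilon^s$. By (5) and (6), its points satisfy $v\in V$ and $|w-\ell_\xi(v)|\le2\varepsilon^\beta$, so $T_i\subseteq T(\xi,M_0\varepsilon)$. Therefore $T_i$ contains the centre belonging to some $\xi_{i+1}\in G$. Since also $T_i\subseteq T(\xi_i,\sigma\varepsilon)$, (3) gives $|p_{i+1}-p_i|\le L\sigma\varepsilon$. Comparing the two affine functions at $q_{i+1}\in V$, we obtain

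$$\sup_V|\ell_{\xi_{i+1}}-\ell_{\xi_i}|\le(\sigma\varepsilon)^\beta+4A\varepsilon^b\cdot L\sigma\varepsilon\le5AL\sigma\varepsilon^\beta.$$

This completes the induction.

For $i=k$, (5) and (6) give $|p_k-p|\le\theta\varepsilon$ and $(v^*,\ell_\xi(v^*))\in T(\xi_k,\theta\varepsilon)$. The same construction from $\xi'$ gives $\xi_k'$ with $|p_k'-p'|\le\theta\varepsilon$ and $(v^*,\ell_{\xi'}(v^*))\in T(\xi_k',\theta\varepsilon)$. These two slabs meet, because $\ell_\xi(v^*)=\ell_{\xi'}(v^*)$. By (3), $|p-p'|\le(L+2)\theta\varepsilon<\eta\varepsilon$, a contradiction.

*Step 3* We count. Fix $\eta\in(0,1)$ and let $\varepsilon^b\le\eta$. In this step $C$ is independent of $\eta$ and $\varepsilon$. Take a maximal disjoint family of slabs $T(\xi_j,\varepsilon)$. They lie in a fixed bounded set, so there are at most $C\varepsilon^{-s}$ of them.

Let $E_j$ consist of the points of $E$ whose slab meets $T(\xi_j,\varepsilon)$. These sets cover $E$. By (3), every $(p,t)\in E_j$ satisfies

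$$|p-p_j|\le L\varepsilon,\qquad|t-t_j+\langle q_j,p-p_j\rangle|\le L\varepsilon^\beta.\tag{7}$$

Call $j$ *wide* if $|p-p_j|\ge\eta\varepsilon$ for some point of $E_j$.

By (3) and a comparison of volumes, no point belongs to more than $(LM)^s$ of the slabs $T(\xi_j,M\varepsilon)$. These slabs lie in the $\rho$-neighborhood $\Gamma_\rho$ of $\Gamma$, where $\rho\to0$ as $\varepsilon\to0$. By (4) and the compactness of $\Gamma$, the number of wide indices is at most

$$c^{-1}(LM)^s\operatorname{vol}(\Gamma_\rho\setminus\Gamma)\,\varepsilon^{-s}=o(\varepsilon^{-s}).$$

For every $j$, (7) gives $N(E_j,\eta\varepsilon)\le C\eta^{-m}$ and $N(E_j,\varepsilon^\beta)\le C\varepsilon^{-mb}$. If $j$ is not wide, both bounds improve by the factor $\eta^m$. Therefore

$$N(E,\eta\varepsilon)\le(C+o(1))\varepsilon^{-s},\qquad N(E,\varepsilon^\beta)\le(C\eta^m+o(1))\varepsilon^{-s-mb}.$$

It follows that
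$$\limsup_{r\to0}r^sN(E,r)\le C\eta^s,\qquad\limsup_{r\to0}r^{s'}N(E,r)\le C\eta^m.$$
Letting $\eta\to0$ proves (i).

*Step 4* We construct $g$ through the support functions of its sublevel sets. Put $\gamma=1/b>1$, so that $\gamma\beta=\gamma+1$. Let $\eta_k=1/(8k^2)$ and

$$Q=\{v\in[0,1]:\ d(2^kv,\mathbb Z)\ge\eta_k\ \text{for all }k\ge1\}.$$

The set $Q$ is compact and nowhere dense, and its measure is at least $1-2\sum\eta_k>1/2$. Choose $\chi\in C^2(\mathbb R)$ with $\chi''(v)=d(v,Q)^{\gamma-1}$.

Take smooth functions $\zeta_k$ supported in $(0,1)$, with $\zeta_k(z)=z$ on $[\eta_k/2,1-\eta_k/2]$ and $|\zeta_k^{(i)}|\le Ck^{2i}$ for $i=0,1,2$. Take a smooth $\psi$ supported in $(-1,1)$ and equal to $1$ on $[-1/2,1/2]$. With independent random variables $U_{kij}$, uniform on $[-1,1]$, define

$$W(v,\tau)=\sum_{k\ge1}c_k2^{-k(\gamma+1)}\sum_{i,j\in\mathbb Z}U_{kij}\,\zeta_k(2^kv-i)\,\psi(2^{k(\gamma+1)}\tau-j),\qquad c_k=c_0k^{-2\gamma-4}.$$

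At each point at most two terms of the inner sum contribute. Hence the series for $W$, $W_v$, $W_\tau$ and $W_{vv}$ converge uniformly, $W$ is bounded, and $|W_\tau|\le Cc_0$.

The $k$th term of $W_{vv}$ vanishes unless $d(2^kv,\mathbb Z)\le\eta_k/2$. In that case $2^{-k}\le16k^2d(v,Q)$, so its modulus is at most

$$Cc_kk^42^{-k(\gamma-1)}\le Cc_0k^{-2}d(v,Q)^{\gamma-1}.$$

We can therefore fix $c_0>0$ such that $|W_\tau|\le1/(2m)$ and $|W_{vv}|\le\chi''$ for all values of the $U_{kij}$.

Let $W_1,\dots,W_m$ be independent copies of $W$. For $v\in\mathbb R^m$ and $\tau\in\mathbb R$ put

$$\Psi(v,\tau)=\tau+\sum_{\nu=1}^m\big(2\chi(v_\nu)+W_\nu(v_\nu,\tau)\big).$$

Then $\Psi\in C^1$, its Hessian in $v$ is diagonal, and

$$\tfrac12\le\Psi_\tau\le\tfrac32,\qquad d(v_\nu,Q)^{\gamma-1}\le\Psi_{v_\nu v_\nu}\le3\,d(v_\nu,Q)^{\gamma-1}.\tag{8}$$

So $\Psi(\cdot,\tau)$ is strictly convex and superlinear. The minimum

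$$\Theta(p,\tau)=\min_v\big(\Psi(v,\tau)-\langle p,v\rangle\big)$$

is attained at a unique $v$. This minimizer is locally bounded in $(p,\tau)$, and hence continuous. An increment of $\Theta$ lies between the increments obtained by freezing $v$ at the two minimizers. Thus $\Theta\in C^1$, with $\nabla_p\Theta=-v$ and $\Theta_\tau=\Psi_\tau(v,\tau)$.

By (8), the equation $t=\Theta(p,g(p,t))$ defines a function $g\in C^1(\mathbb R^n)$. Its sublevel sets $\{t\le\Theta(p,\tau)\}$ are convex. The map

$$\Phi(q,\tau)=\big(\nabla_v\Psi(q,\tau),\ \Psi(q,\tau)-\langle q,\nabla_v\Psi(q,\tau)\rangle\big)$$

is a continuous bijection of $\mathbb R^n$. At $x=\Phi(q,\tau)$ we have

$$g(x)=\tau,\qquad\nabla g(x)=u(x)/\Psi_\tau(q,\tau),\quad\text{where }u(x)=(q,1).$$

We set $E=\Phi(Q^m\times[0,1])$.

*Step 5* We check pseudomonotonicity and (1), for all values of the random variables. Let $x=(p,t)=\Phi(q,\tau)$ and $y=(p',t')=\Phi(q',\tau')$. The function $v\mapsto t+\langle p,v\rangle$ is the tangent to $\Psi(\cdot,\tau)$ at $q$. Hence

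$$\langle u(y),y-x\rangle=\Psi(q',\tau')-t-\langle p,q'\rangle\ge\Psi(q',\tau')-\Psi(q',\tau).\tag{9}$$

If $\langle u(x),y-x\rangle\ge0$, then (9) with $x$ and $y$ interchanged gives $\tau'\ge\tau$. Then (9) gives $\langle u(y),y-x\rangle\ge0$. So $\nabla g$ is pseudomonotone. From (8) and (9) we also get

$$(\tau'-\tau)_+\le2\langle u(y),y-x\rangle_+.\tag{10}$$

Now let $x\in E$. Then $d(v_\nu,Q)\le|v_\nu-q_\nu|$, and (8) yields
$$\Psi(v,\tau)\le t+\langle p,v\rangle+C|v-q|^{\gamma+1}\qquad\text{for all }v.$$
Subtract $\langle p',v\rangle$ and minimize over $v$. The exponent conjugate to $\gamma+1$ is $\beta$, so for a constant $h_1>0$,

$$\Theta(p',\tau)\le t+\langle q,p-p'\rangle-h_1|p-p'|^\beta.$$

Since $t'=\Theta(p',\tau')\le\Theta(p',\tau)+\frac32(\tau'-\tau)_+$, it follows from (10) that

$$\langle u(x),x-y\rangle\ge h_1|p-p'|^\beta-3\langle u(y),y-x\rangle_+.$$

Writing $\Delta=\Delta_u(x,y)$, we obtain $h_1|p-p'|^\beta\le3\Delta$ and $|\langle u(x),x-y\rangle|\le3\Delta$. The latter gives $|t-t'|\le3\Delta+\sqrt m\,|p-p'|$. Hence $|x-y|\le C\Delta^{1/\beta}$ when $\Delta\le1$. When $\Delta>1$ and $y$ ranges over a bounded set, such an estimate is trivial. As $\Delta_{\nabla g}\ge\frac23\Delta_u$, (1) follows. In particular, $\dim E\le D$ by (i).

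*Step 6* We show that $\dim E\ge D$ almost surely. Let $0<r\le1/2$ and $\Lambda=\log^{2\gamma+4}(2/r)$. For $v,v'\in Q$ and $\tau,\tau'\in[0,1]$ put $\rho=\max\{|v-v'|^\gamma,|\tau-\tau'|^{1/\beta}\}$. We claim that, for every interval $I$ of length $2r$,

$$\mathbb P\big(W_v(v,\tau)-W_v(v',\tau')\in I\big)\le C\Lambda\,\frac r{\max\{r,\rho\}}.\tag{11}$$

We may assume $\rho>r$. Let $k$ be the least positive integer with $2^{-k\gamma}\le\rho/2$. Then $2^{-k\gamma}\ge2^{-\gamma-1}\rho$ and $k\le C\log(2/r)$. Moreover,
$$|v-v'|>2^{-k}\quad\text{or}\quad|\tau-\tau'|>2\cdot2^{-k(\gamma+1)}.$$
Let $i=\lfloor2^kv\rfloor$ and let $j$ be an integer nearest to $2^{k(\gamma+1)}\tau$. The coefficient of $U_{kij}$ is $c_k2^{-k\gamma}$ in $W_v(v,\tau)$ and is $0$ in $W_v(v',\tau')$. Conditioning on all the other variables bounds the probability by $r2^{k\gamma}/c_k$, which proves (11).

Let $\mu$ be the image under $\Phi$ of Lebesgue measure on $Q^m\times[0,1]$, and put
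$$\Pi(r)=(\mu\times\mu)\{(x,y):|x-y|\le r\}.$$
If $x,y\in E$ and $|x-y|\le r$, then $|\tau-\tau'|\le2\sqrt n\,r$ by (10), and $|p_\nu-p_\nu'|\le r$ for every $\nu$. For fixed $(q,\tau)$ and $(q',\tau')$ the latter $m$ events are independent, because $p_\nu=2\chi'(q_\nu)+(W_\nu)_v(q_\nu,\tau)$. Fubini's theorem and (11) give

$$\mathbb E\,\Pi(r)\le C\Lambda^m\int_0^{2\sqrt n\,r}\Big(\int_0^\infty\frac{r\,dz}{\max\{r,\sigma^{1/\beta},z^\gamma\}}\Big)^md\sigma.$$

The inner integral equals $\frac\gamma{\gamma-1}\,r\max\{r,\sigma^{1/\beta}\}^{b-1}$. Therefore

$$\mathbb E\,\Pi(r)\le C\Lambda^m\Big(r^{s}+\int_{r^\beta}^{2\sqrt n\,r}r^m\sigma^{1-m(1-b)/\beta}\,\frac{d\sigma}\sigma\Big).$$

The function $r^m\sigma^{1-m(1-b)/\beta}$ is monotone in $\sigma$. It equals $r^s$ at the lower endpoint and a constant multiple of $r^{s'}$ at the upper one. Hence
$$\mathbb E\,\Pi(r)\le C\Lambda^m\log(2/r)\,r^D.$$
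For $0<\alpha<D$, the energy

$$\iint|x-y|^{-\alpha}\,d\mu(x)\,d\mu(y)=\alpha\int_0^\infty r^{-\alpha-1}\Pi(r)\,dr$$

thus has finite expectation. A compact set carrying a nonzero finite measure of finite $\alpha$-energy has dimension at least $\alpha$ (Mattila 1995, Chap. 8). Letting $\alpha$ increase to $D$ along a sequence completes the proof. □

*Remark 2.1* The two terms in $D$ correspond to the two ways of covering the thin sets (7), by balls matching their width or their thickness. For $n\ge3$ the optimal way changes at $\beta=2-2/n$. For $n=2$ one has $D=3-2/\beta$ throughout.

## 3 Applications

### 3.1 Calm points of multivalued variational inequalities

**Corollary 3.1** *Let $1<\beta<2$. Every multifunction $a:\mathbb R^n\to2^{\mathbb R^n}$ satisfies $\mathcal H^D(\Sigma_\beta(a))=0$. There is a continuous pseudomonotone $a:\mathbb R^n\to\mathbb R^n$ with $\dim\Sigma_\beta(a)=D$.*

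*Proof* Fix a direction field $u$. For a positive integer $j$, consider the points that are calm with $l=j$ and $r=1/j$. By Proposition 1.1(i), any set of such points of diameter at most $1/j$ is $\beta$-admissible. Countably many of these sets cover $\Sigma_\beta(a)$, so Theorem 2.1(i) gives the first assertion. The second follows from Theorem 2.1(ii) and Proposition 1.1(ii). □

Thus continuity and pseudomonotonicity do not lower the bound. Monotonicity does.

**Theorem 3.2** *Let $1<\beta<2$. If $a:\mathbb R^n\to\mathbb R^n$ is continuous and monotone, then $\dim\Sigma_\beta(a)\le D_0$. Equality holds for the gradient of some convex $C^1$ function.*

*Proof* *Step 1* Taking $K=K'=[x,y]$ in Definition 1.1 shows that a zero of $a$ in $\Sigma_\beta(a)$ is an isolated zero. There are only countably many of these. Put $u=a/|a|$ where $a\ne0$. By Proposition 1.1(i), every other point of $\Sigma_\beta(a)$ belongs to one of the sets

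$$E_j=\{x\in B(0,j):\ |a(y)|\ge1/j\ \text{ and }\ |x-y|^\beta\le j\Delta_u(x,y)\ \text{ for all }y\in B(x,1/j)\}.$$

Fix $j$, a point $x\in E_j$ and $0<\varepsilon\le1/j$. Let $e$ be a unit vector with

$$|e-u(x)|<(\varepsilon/2)^b/j.\tag{12}$$

We claim that for each $\rho\in[\varepsilon/2,\varepsilon]$ there is $y$ with $|y-x|=\rho$ and $u(y)=\pm e$.

For $z\in e^\perp$ with $|z|\le\rho$, put $y(z)=x+z+(\rho^2-|z|^2)^{1/2}e$. Let $w(z)$ be the orthogonal projection of $u(y(z))$ onto $e^\perp$. If $|z|=\rho$, then (12) gives $\langle u(x),x-y(z)\rangle_+<\rho^\beta/j$. The definition of $E_j$ then forces
$$\langle w(z),z\rangle=\langle u(y(z)),y(z)-x\rangle>0.$$
By Brouwer's theorem the continuous field $w$ has a zero, which proves the claim.

*Step 2* By Minty (1962), $J=(I+a)^{-1}$ is defined on all of $\mathbb R^n$, and both $J$ and $a\circ J=I-J$ are $1$-Lipschitz. The set
$$Z=\{z:\ |Jz|\le j+1,\ |a(Jz)|\ge1/j\}$$
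is compact, and $\pi=u\circ J$ is Lipschitz on $Z$. Eilenberg's inequality (Federer 1969, 2.10.25) states that

$$\int^*_{|e|=1}\mathcal H^1\big(Z\cap\pi^{-1}(e)\big)\,d\mathcal H^m(e)\le C\operatorname{Lip}(\pi)^m\,\mathcal H^n(Z)<\infty.\tag{13}$$

Let $x_1,\dots,x_k\in E_j$ have mutual distances greater than $2\varepsilon$. For each $e$, the compact sets
$$Z_i(e)=\{z\in Z:\ \pi(z)=\pm e,\ |Jz-x_i|\le\varepsilon\}$$
are disjoint. If (12) holds with $x=x_i$, then by Step 1 the $1$-Lipschitz function $|Jz-x_i|$ takes every value in $[\varepsilon/2,\varepsilon]$ on $Z_i(e)$. Hence $\mathcal H^1(Z_i(e))\ge\varepsilon/2$.

The cap (12) has measure at least a constant times $\varepsilon^{mb}$. So (13) gives $k\varepsilon^{1+mb}\le C$, with $C$ independent of $\varepsilon$. Thus $\dim E_j\le D_0$.

*Step 3* For sharpness, take all $U_{kij}=0$ in Steps 4 and 5 of the proof of Theorem 2.1. Then $g(p,t)=t-\Theta(p,0)$ is convex, and $E\subseteq\Sigma_\beta(\nabla g)$ by Proposition 1.1(ii).

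Let $v<v'$ lie in $Q$, and let $k$ be the least positive integer with $2^{-k}\le v'-v$. The interval $[v,v']$ contains a point of $2^{-k}\mathbb Z$, whose distance from $Q$ is at least $2^{-k}\eta_k$. Hence, for every $\alpha\in(0,b)$,
$$\chi'(v')-\chi'(v)\ge\gamma^{-1}(2^{-k}\eta_k)^\gamma\ge c_\alpha(v'-v)^{1/\alpha}$$
with some $c_\alpha>0$.

So, for the points of $E$ in a ball of radius $r$, each $q_\nu$ is confined to an interval of length $C_\alpha r^\alpha$. By (10), $\tau$ is confined to an interval of length $Cr$. The measure $\mu$ of the ball is therefore at most $C_\alpha r^{1+m\alpha}$, and $\dim E\ge1+m\alpha$. Now let $\alpha\to b$. □

For example, in the plane the points of $2/3$-calmness can form a set of dimension $5/3$ for a continuous pseudomonotone operator. For a continuous monotone operator the maximum is $3/2$.

### 3.2 Multivalued vector quasiequilibrium problems

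Let $\mathcal C$ be a nonempty subset of a metric linear space, and let $F(x,y,x^*)$ be nonempty subsets of that space. For fixed parameters, the problems of Anh and Khanh (2008) ask for $x\in K(x)$ and $x^*\in a(x)$ such that, for all $y\in K(x)$, the set $F(x,y,x^*)$ meets $\mathcal C$ or, respectively, lies in $\mathcal C$.

Let $e(x,y,x^*)$ be the infimum or, respectively, the supremum of $d(\cdot,\mathcal C)$ over $F(x,y,x^*)$. The general form of (A2) is

$$h|x-y|^\beta\le\inf_{x^*\in a(x)}e(x,y,x^*)+\inf_{y^*\in a(y)}e(y,x,y^*),\qquad x,y\in E.\tag{14}$$

**Corollary 3.3** *Let (14) hold, with $h,\beta>0$, on a bounded set $E\subseteq\mathbb R^n$, and let $\Omega$ be an open set containing $\overline E$. Assume that there are $\kappa,\delta>0$ and, for each $x\in E$, a point $x^*\in a(x)$ such that*

*(a) $d_H(F(x,y,x^*),F(x,y',x^*))\le\kappa|y-y'|^\delta$ for all $y,y'\in\Omega$;*

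*(b) $x\notin\operatorname{conv}\{y\in\Omega:e(x,y,x^*)>0\}$.*

*Put $\alpha=\beta/\delta$. If $\alpha<1$, then $E$ is finite. If $\alpha=1$, then $E$ lies in finitely many Lipschitz curves. If $1<\alpha<2$, then $E$ has Hausdorff measure zero in dimension $1+(\alpha-1)\min\{n,2(n-1)/\alpha\}$.*

*Proof* Choose $r>0$ with $B(x,3r)\subseteq\Omega$ for all $x\in E$. By (b) and separation, there is a unit vector $u(x)$ such that $e(x,z,x^*)=0$ whenever $z\in\Omega$ and $\langle u(x),z-x\rangle>0$. For $|y-x|\le r$, apply this to $z=y+\sigma u(x)$ and let $\sigma$ decrease to $\langle u(x),x-y\rangle_+$. By (a),
$$e(x,y,x^*)\le\kappa\langle u(x),x-y\rangle_+^\delta.$$
Now (14) gives $h|x-y|^\beta\le2\kappa\Delta_u(x,y)^\delta$ for $x,y\in E$ with $|x-y|\le r$. So $E$ is a finite union of $\alpha$-admissible sets, and Proposition 1.2 and Theorem 2.1 apply. □

*Remark 3.1* Condition (a) is the Hölder hypothesis (ii) of Anh and Khanh (2008, Theorem 2.1), imposed here on a neighborhood of $\overline E$. By their hypothesis (iv), $\alpha$ is exactly the Hölder exponent of $K$ in the state variable.

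Condition (b) is not assumed in their paper. It is the usual convexity condition of existence theory, and it holds for a real bifunction if $f(x,x)\ge0$ and $f(x,\cdot)$ is quasiconvex. It cannot be dropped, since $f(x,y)=-|x-y|$ satisfies (A2) and (a) on $\mathbb R^n$ with $\beta=\delta=1$.

### 3.3 Traffic network problems

Consider a network with $n$ paths, $l$ origin–destination pairs, pair–path incidence matrix $\phi$ and a box $P\subseteq\mathbb R^n$ of capacity constraints. For fixed parameters, let $w(x)\in\mathbb R^l$ be the demand and $a(x)\in\mathbb R^n$ the cost at the flow $x$. The feasible states form the set $E=\{x\in P:\phi x=w(x)\}$. Corollary 3.6 of Anh and Khanh (2008) requires (1) on $E$, together with Hölder continuity of $w$ with the same exponent $\beta$.

**Corollary 3.4** *Let $x_0\in E\cap\operatorname{int}P$, let $w$ be $C^1$ near $x_0$, and let $\phi-w'(x_0)$ have rank $l$. Assume that $a$ is bounded and satisfies (1) on $E$, and that $w$ is $\beta$-Hölder near $x_0$. If $n\ge l+2$, then $\beta\ge2$ and $w$ is constant near $x_0$.*

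*Proof* Near $x_0$, the set $E$ is a $C^1$ manifold of dimension $n-l\ge2$. Proposition 1.2 excludes $\beta\le1$. Hence $w$ is constant near $x_0$, and $E$ contains a flat two-dimensional disc. Projecting $a$ onto the plane of this disc shows that the disc is $\beta$-admissible in $\mathbb R^2$. For $\beta<2$ this contradicts Theorem 2.1(i), because $3-2/\beta<2$. □

So, near a regular interior flow and for single-valued costs, these hypotheses allow a nonconstant demand only if at most one origin–destination pair has a choice of paths.
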